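\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Adversarial nonparametric regression with an unknown attack:\\ The price of adaptation and an optimal estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression estimator is usually fitted before the attack on its future inputs is known. For H\"older classes in fixed dimension, Peng and Yang showed that this matters little: one estimator is minimax at every attack radius, up to a logarithmic factor. It has remained unclear when such adaptation is possible in general, and what it must cost.

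We characterize, up to absolute constants, the adversarial $L_q$-risks that one estimator can attain simultaneously. The result holds for every function class, every finite family of attacks and every dimension. For norm attacks in fixed dimension, we show that averages of a simple multiscale trimming of a standard estimator match any attainable risk curve up to a constant. We then compute the price of not knowing the radius. Over a bounded Besov ball $B^\beta_{p,\infty}$ with $k$-dimensional perturbations, it is bounded if $\beta p>k$, logarithmic if $\beta p=k$, and polynomial in the sample size if $\beta p<k$. In the last case, every estimator with the optimal standard rate has worst-case adversarial risk of constant order at polynomially small radii. For additive $\beta$-H\"older functions of $d\le\sqrt n$ variables, with $\beta<1$, the price in squared risk has exact order $(d\wedge\log n)^{1-\beta}$. In both models we also determine the trade-off between standard and adversarial risk.
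\end{abstract}

\tableofcontents

\section{Introduction}

Learned predictors are now used where their inputs can be tampered with, and a very small change of input can ruin an otherwise accurate prediction \citep{Szegedy,Goodfellow}. The usual defenses, including adversarial training \citep{Madry}, TRADES \citep{Zhang} and randomized smoothing \citep{Cohen}, are tuned to a perturbation set chosen during training. The attacker moves later. It may use a different set, or not attack at all.

A minimax theory for this problem has recently been developed in nonparametric regression. For a known attack, \citet{PY24} expressed the minimax sup-norm risk as the standard risk plus the loss that remains when the regression function is known. \citet{Peng26} gave a similar decomposition for squared loss. \citet{PY25} proved that the minimax $L_q$ error over a $\beta$-H\"older class on $[0,1]^d$ has order $r^{1\wedge\beta}+n^{-\beta/(2\beta+d)}$ under a broad family of attacks of magnitude $r$, whatever their shape or dimension. They also constructed an estimator that comes within a logarithmic factor of this rate without knowing $r$ or $\beta$, and asked whether such a factor is an unavoidable cost of adaptation. Adaptation to an unknown perturbation set over general function classes was proposed as a problem in \citet[Section 6]{PY24}.

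The upper bounds of \citet{PY25} use a special property of H\"older classes: the regression function is itself about as robust as a predictor can be in the worst case. Estimating it well is then the right goal under every attack. Without this property, different attacks may call for different predictors. This leads to the questions studied here. Which combinations of adversarial risks can a single estimator achieve, and how can one construct an estimator that achieves them?

\subsection{Contributions}

We first answer these questions for an arbitrary function class. Theorem~\ref{th:general} shows that the attainable risks are determined, up to absolute constants, by the standard minimax risk and a deterministic modulus. The modulus measures how much the regression function can differ at two inputs that two possibly different attackers can move to the same point.

Theorem~\ref{th:trim} gives an explicit estimator for norm attacks of unknown radius. It takes a standard estimator and trims its extreme values on dyadic cubes, from fine scales to coarse. For every distribution of the radius and every regression function, the result is optimal up to a constant factor and the error of the initial estimator. There is no logarithmic loss in the number of scales, and no smoothness is assumed.

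We then determine the price of adaptation in two classical models. For Besov classes, Theorem~\ref{th:besov} finds a phase transition at $\beta p=k$, where $k$ is the dimension of the perturbation set. This dimension has no effect on the minimax rate for a known attack, but it decides whether accuracy and robustness are compatible. Below the threshold, the worst-case adversarial risk of any rate-optimal estimator is bounded below by a quantity that \emph{increases} with $n$ until it reaches constant order.

Theorem~\ref{th:add} concerns the question about logarithms. For a known H\"older class in fixed dimension, an unknown radius costs only a constant. For additive H\"older functions of at least $\log n$ variables, it costs a power of $\log n$, which we identify, even when the smoothness is known.

\subsection{Other related work}

Trade-offs between standard and adversarial risk are known in specific classification and linear regression models \citep{Tsipras,Javanmard,Dobriban}, as are trade-offs between types of attack \citep{Tramer}. \citet{Bahmani} gives a general inequality in terms of the local sharpness of a predictor. In the nonparametric setting, \citet{PY26} study the damage caused by interpolation, \citet{Hou} and \citet{Peng26} analyze neural networks, and \citet{ZPY} treat classification. Our lower bounds apply to all estimators. To our knowledge, the price of an unknown attack had not been determined in any nonparametric model where it is unbounded. Our formulation follows the classical theory of adaptation and constrained risks \citep{Lepski,BrownLow,CLZ}.

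Several ingredients have precedents. The use of transport duality comes from \citet{Bhagoji} and \citet{Pydi}, who treated classification with one known attack. Lemma~\ref{le:plug} is a version of the plug-in principle of \citet{PY24}. The control of local oscillations above the embedding threshold belongs to the theory of averaged moduli of smoothness \citep{Sendov}. Clipping to local quantiles at one scale is the LUM filter of \citet{Hardie}; our multiscale procedure is also related to the dyadic quantile decomposition of \citet{Lerner} and to adversarial pruning \citep{YangPrune}. The scale-by-scale truncation used in our upper bounds is familiar from chaining \citep{Ossiander}.

\subsection{Organization}

Section~\ref{sec:setup} defines the risks and the function classes. Section~\ref{sec:main} states the results and describes the estimator. Section~\ref{sec:proof} proves the general characterization and the lower bounds, and Section~\ref{sec:disc} is a discussion. The remaining upper bounds are proved in the Appendix.

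\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Let $\Omega=[0,1]^d$, let $\nu$ be Lebesgue measure on $\Omega$, and let $\|\cdot\|_q$ be the norm of $L_q(\nu)$. Throughout, $1\le q<\infty$. Vector norms are written $|x|_1$ and $|x|_\infty$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Each theorem specifies what its constants depend on. The projection of $y\in\R$ onto $[-\lambda,\lambda]$ is $[y]_\lambda$, and $\osc_Qg=\sup_Qg-\inf_Qg$.

Let $\D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the cube containing $x$. For $0<r\le1$ put $j(r)=\lceil\log_2(1/r)\rceil$, so that $2^{-j(r)}\le r<2^{1-j(r)}$.

\subsection{Model and data}

We observe
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $X_i\sim\nu$ and $\xi_i\sim N(0,1)$ are all independent, and $f$ belongs to a class $\F\subseteq L_q(\nu)$. An estimator is a Borel function of the data and of $x\in\Omega$.

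The sampling model enters our arguments only through the standard minimax risk $\eps_n$ defined below. Results stated in terms of $\eps_n$ therefore also hold, with adjusted constants, for other errors and for design densities bounded above and away from zero, as in \citet{PY25}.

\subsection{Adversarial $L_q$-risks}

An \emph{attack} is a set-valued map $A$ with closed graph such that $x\in A(x)\subseteq\Omega$. Define
\[
L_A(g,f)=\Big(\int\sup_{z\in A(x)}|g(z)-f(x)|^q\,d\nu(x)\Big)^{1/q},\qquad
R_A(\hat f,f)=\big(\E L_A(\hat f,f)^q\big)^{1/q}.
\]
The supremum is universally measurable when $g$ is Borel. Note that $R_A$ is the $q$-th root of the risk in \citet{PY25}. We will often use
\begin{equation}\label{eq:basic}
\|g-f\|_q\le L_A(g,f)\le L_A(g,f')+\|f-f'\|_q .
\end{equation}
Put $R_A(\hat f)=\sup_{f\in\F}R_A(\hat f,f)$ and $V_n(A)=\inf_{\hat f}R_A(\hat f)$. For the trivial attack $A(x)=\{x\}$, the latter is the standard minimax risk $\eps_n$. We assume that $\eps_n>0$ and that the minimax risks considered are finite.

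A \emph{shape} is a compact set $K\subset\R^d$ that is star-shaped about $0$. It generates the nested attacks
\[
A_r(x)=(x+rK)\cap\Omega,\qquad 0\le r\le1,
\]
for which we write $L_r$, $R_r$ and $V_n(r)$. Thus $R_0$ is the standard risk.

\subsection{Basic definitions}

\begin{definition}[Price of adaptation and trade-off]
The price of adaptation to a family $\T$ of attacks is
\[
\Pi_n=\inf_{\hat f}\sup_{A\in\T}\frac{R_A(\hat f)}{V_n(A)} .
\]
When a shape is given, we take $\T=\{A_r:0\le r\le1\}$ and define the trade-off function
\[
\Psi_n(\eps,r)=\inf\{R_r(\hat f):R_0(\hat f)\le\eps\}.
\]
\end{definition}

\begin{definition}[Confusion modulus]
Let $w$ be a finitely supported probability distribution on attacks. Define
\[
\Gamma_w(f)=\sup\big(\E|f(X)-f(X')|^q\big)^{1/q}.
\]
The supremum is over all couplings of two pairs $(A,X)$ and $(A',X')$, each with law $w\otimes\nu$, such that $A(X)\cap A'(X')\ne\emptyset$ almost surely.
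\end{definition}

\begin{definition}[Dimension of a shape]
For $1\le k\le d$, a shape $K$ is $k$-dimensional if it contains $[-1,1]^k\times\{0\}^{d-k}$ and, for every $0<\delta\le1$, can be covered by $C_K\delta^{-k}$ cubes of side $\delta$.
\end{definition}

After rescaling, every norm ball is $d$-dimensional. The set of vectors in $[-1,1]^d$ with at most $k$ nonzero entries is $k$-dimensional.

\begin{definition}[Function classes]
Let $\omega_\ell(f,t)_p=\sup_{|h|_\infty\le t}\|\Delta_h^\ell f\|_p$, where the $\ell$-th difference $\Delta_h^\ell f(x)$ is set to zero if $x+\ell h\notin\Omega$. For $\beta>0$, $1\le p\le\infty$ and a fixed integer $\ell>\beta$, the bounded Besov class is
\[
\mathcal B(\beta,p)=\{f:\ |f|\le1,\ \omega_\ell(f,t)_p\le t^\beta\text{ for all }t>0\}.
\]
For $0<\beta<1$, the additive class $\mathcal A(\beta,d)$ consists of the functions $f(x)=\sum_{j=1}^df_j(x_j)$ with $\int_0^1f_j=0$ and $|f_j(s)-f_j(t)|\le|s-t|^\beta$.
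\end{definition}

\section{The price of adaptation}\label{sec:main}

Suppose that a target risk $\psi(A)$ is prescribed for each attack. Our first theorem determines when one estimator can meet all the targets.

\begin{theorem}[Attainable risks]\label{th:general}
Let $\F$ be any class, $\T$ a finite family of attacks, and $\psi:\T\to(0,\infty)$. Put
\[
M(\psi)=\sup_w\frac{\sup_{f\in\F}\Gamma_w(f)}{\|\psi\|_{L_q(w)}},
\]
where $w$ ranges over the probability distributions on $\T$. Then
\[
\max\Big\{\frac{M(\psi)}2,\frac{\eps_n}{\min\psi}\Big\}
\le\inf_{\hat f}\max_{A\in\T}\frac{R_A(\hat f)}{\psi(A)}
\le M(\psi)+\frac{3\eps_n}{\min\psi}.
\]
In particular, $\max\{1,M(V_n)/2\}\le\Pi_n\le M(V_n)+3$.
\end{theorem}

The constants do not depend on $d$, $q$, $\F$ or the number of attacks. Point masses $w$ describe known attacks. Any further obstruction to adaptation comes from mixtures, in which an input perturbed by one attacker can be mistaken for a different input perturbed by another.

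The theorem also covers the continuum $\{A_r\}$ when $\psi$ is positive, continuous and nondecreasing, with the upper bound doubled. To see this, apply it to the finitely many radii $r_i=\max\{r:\psi(r)\le2^i\psi(0)\}$. Every $r$ lies below some $r_i$ with $\psi(r_i)\le2\psi(r)$.

\subsection{Besov classes}

For a $k$-dimensional shape, set
\[
\kappa=1\wedge\frac pq,\qquad
\gamma=\beta-(\beta p\wedge d)\Big(\frac1p-\frac1q\Big)_+,\qquad
\bar\gamma=1\vee\gamma .
\]
When $\beta p<k$, also set $\theta=(1\wedge q/p)(1-\beta p/k)\in(0,1)$. Note that $\gamma=\kappa\beta$ whenever $p\ge q$ or $\beta p\le d$. Define $H$ and $\pi_n$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\toprule
 & $\beta p>k$ & $\beta p=k$ & $\beta p<k$\\
\midrule
$H(t)$ & $1$ & $\{\log(e+t)\}^{\kappa}$ & $(1+t)^{\theta/(1-\theta)}$\\
$\pi_n$ & $1$ & $\{\log(e/\eps_n)\}^{\kappa/\bar\gamma}$ & $\eps_n^{-\theta/(\theta+\bar\gamma)}$\\
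\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Phase transition]\label{th:besov}
Let $\F=\mathcal B(\beta,p)$ with $\gamma\ne1$, and let $K$ be $k$-dimensional. For $0\le r\le1$ and $\eps\ge4\eps_n$,
\begin{align*}
V_n(r)&\asymp\eps_n+r^{1\wedge\gamma},\\
\Psi_n(\eps,r)&\asymp V_n(r)+\min\{1,\ r^\gamma H(r^\gamma/\eps)\},\\
\Pi_n&\asymp\pi_n .
\end{align*}
The constants depend only on $\beta,p,q,\ell,d$ and $K$.
\end{theorem}

Consider $p=q=2$, where $\eps_n\asymp n^{-\beta/(2\beta+d)}$ \citep{YB}, and a norm attack. If $\beta>d/2$, one estimator is rate-optimal at all radii. If $\beta<d/2$, every estimator with $R_0(\hat f)\lesssim\eps_n$ satisfies
\begin{equation}\label{eq:hurt}
R_r(\hat f)^2\gtrsim\min\big\{1,\ r^d\,n^{(d-2\beta)/(d+2\beta)}\big\}.
\end{equation}
Such an estimator has risk of constant order at $r=n^{-(d-2\beta)/\{d(d+2\beta)\}}$, although the minimax risk at this radius tends to zero polynomially. An accurate estimator must reproduce narrow peaks of $f$, and the attacker can move many inputs onto each peak. With more data, narrower peaks must be reproduced.

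\begin{remark}
The proof uses $\gamma\neq1$ only to obtain $\omega_1(f,r)_q\lesssim r^{1\wedge\gamma}$, and it uses $\ell>\beta$ in an essential way only when $\beta p=k$. It therefore applies to $\ell=\beta=1$ whenever $p\ne k$. This covers bounded Sobolev balls of first order and, for $p=1$, bounded balls of total variation. In particular, \eqref{eq:hurt} holds for first-order Sobolev balls in every dimension $d\ge3$.
\end{remark}

\subsection{Additive H\"older classes}

Taking $p=\infty$ above shows that an unknown radius costs only a constant for a H\"older class in fixed dimension. This changes when the dimension grows.

\begin{theorem}[An unavoidable logarithm]\label{th:add}
Let $q=2$ and $\F=\mathcal A(\beta,d)$. Suppose that
\[
\{z:|z|_\infty\le d^{-1/2}\}\subseteq K\subseteq\{z:|z|_1\le d^{1/2}\},
\]
as holds for the Euclidean unit ball. Put $\Lambda(\eps,r)=d\wedge\log(e+\sqrt d\,r^\beta/\eps)$. For $0\le r\le1$ and $\eps\ge4\eps_n$,
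\begin{align*}
V_n(r)&\asymp\eps_n+\sqrt d\,r^\beta,\\
\Psi_n(\eps,r)&\asymp\eps_n+\sqrt d\,r^\beta\Lambda(\eps,r)^{(1-\beta)/2},\\
\Pi_n&\asymp\Lambda(\eps_n,1)^{(1-\beta)/2}.
\end{align*}
If $n\ge2$ and $d\le\sqrt n$, then $\Pi_n^2\asymp(d\wedge\log n)^{1-\beta}$. All constants depend only on $\beta$.
\end{theorem}

Here the regression function can be far from the best predictor. By \eqref{eq:addlow} below, $L_r(f,f)$ can exceed $\sqrt d\,r^\beta$ by a factor of order $d^{(1-\beta)/2}$. Our estimator truncates the sum of the components separately at each scale, and so is not additive.

\subsection{Optimal estimators via multiscale trimming}\label{sec:trim}

We now describe one construction that serves all function classes. Suppose that $[-1,1]^d\subseteq K\subseteq[-b,b]^d$ for some $b\ge1$. Let $w$ be any probability distribution on the radii $[0,1]$, and put $w_j=w\{r>0:j(r)=j\}$. For a function $u$ that is constant on the cubes of some $\D_J$, define $T_wu$ as follows.

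\begin{description}
\item[Step 1:] Declare every point of $\Omega$ active.
\item[Step 2:] For $j=J,J-1,\dots,0$, treat each cube $Q\in\D_j$. Among its active points, deactivate a set $E_Q^+$ of measure $w_j\nu(Q)/8$ on which $u$ is largest. Then deactivate a set $E_Q^-$ of the same measure on which $u$ is smallest. Break ties in any measurable way. Let $S_Q$ be the set of points of $Q$ that are still active, and record
\[
I_Q=\big[\min_{S_Q}u,\ \max_{S_Q}u\big].
\]
\item[Step 3:] With $c_Q$ denoting projection onto $I_Q$, output
\[
T_wu(x)=c_{Q_0(x)}\circ c_{Q_1(x)}\circ\dots\circ c_{Q_J(x)}\big(u(x)\big).
\]
\end{description}

Level $j$ removes the fraction $w_j/4$ of each of its cubes, so $\nu(S_Q)\ge\frac34\nu(Q)$ and the procedure is well defined. It needs one sort of the $2^{Jd}$ values and one pass per level. It does not depend on $q$ or $\F$.

We apply it to a pilot estimator $\tilde f$ whose realizations are dyadic step functions with rational values. Any estimator can be put in this form at an arbitrarily small cost in standard risk. The pilot then has countably many realizations, so all selections below are measurable. For a nondecreasing target $\psi:[0,1]\to(0,\infty)$, let $\hat f_\psi$ minimize
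\begin{equation}\label{eq:hull}
\sup_{0\le r\le1}L_r(g,\tilde f)/\psi(r)
\end{equation}
over $g$ in the closed convex hull of the functions $T_w\tilde f$, as $w$ varies.

\begin{theorem}[Optimality of trimming]\label{th:trim}
There is a constant $C=C(d,q,b)$ such that the following hold for every $f\in L_q(\nu)$.
\begin{description}
\item[(i)] For every $w$ and every realization of the pilot,
\[
\int L_r(T_w\tilde f,f)^q\,dw(r)\le C\Big\{\inf_g\int L_r(g,f)^q\,dw(r)+\|\tilde f-f\|_q^q\Big\},
\]
where the infimum is over all Borel functions.
\item[(ii)] Suppose that some estimator $\check f$, which may depend on $f$, satisfies $R_r(\check f,f)\le\psi(r)$ for all $r$. Then
\[
R_r(\hat f_\psi,f)\le C\psi(r)\Big\{1+\frac{R_0(\tilde f,f)}{\psi(0)}\Big\}\qquad\text{for all }r\in[0,1].
\]
\end{description}
\end{theorem}

To interpret (ii), take any class and any estimator $\check f$ with finite risks, and set $\psi(r)=R_r(\check f)$. Then $\psi(0)\ge\eps_n$. With a rate-optimal pilot, $\hat f_\psi$ therefore matches the worst-case risk of $\check f$ at all radii, up to a constant. In particular, averages of trimmed pilots attain the order of $\Pi_n$ for every class.

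\section{Proof of main results}\label{sec:proof}

\subsection{The general characterization}

The following lemma reduces upper bounds to a problem without data.

\begin{lemma}\label{le:plug}
Let $\T$ be any family of attacks. Suppose that for each $f\in\F$ there is a Borel function $g_f$ with $L_A(g_f,f)\le\psi(A)$ for all $A\in\T$. Then some estimator, taking its values among the $g_f$, satisfies $R_A(\hat f)\le\psi(A)+3\eps_n$ for all $A\in\T$.
\end{lemma}

\begin{proof}
Take $\tilde f$ with $R_0(\tilde f)\le5\eps_n/4$, and a sequence that is $L_q$-dense in $\F$. Let $\bar f$ be its first member with $\|\bar f-\tilde f\|_q\le\dist(\tilde f,\F)+\eps_n/2$. Then $\|\bar f-f\|_q\le2\|\tilde f-f\|_q+\eps_n/2$. Set $\hat f=g_{\bar f}$ and use \eqref{eq:basic} and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\textsc{Lower bound.} Given $g$, put $e_A(x)=\sup_{z\in A(x)}|g(z)-f(x)|$. If $A(x)$ meets $A'(x')$, then $|f(x)-f(x')|\le e_A(x)+e_{A'}(x')$. Hence
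\[
\Gamma_w(f)^q\le2^q\sum_Aw(A)L_A(g,f)^q .
\]
Taking $g=\hat f$ and then expectations gives the bound $M(\psi)/2$. The other bound follows from $R_A(\hat f)\ge\eps_n$.

\textsc{Upper bound.} Assume $M=M(\psi)<\infty$. Fix $f\in\F$ and $\eta>0$, and choose a continuous $u$ with $\|u-f\|_q\le\eta\min\psi$. Then
\begin{equation}\label{eq:gam}
\Gamma_w(u)\le(M+2\eta)\|\psi\|_{L_q(w)}\quad\text{for all }w .
\end{equation}
Say that two points $(A,x)$ and $(A',x')$ of the compact space $Z=\T\times\Omega$ \emph{conflict} if $A(x)\cap A'(x')\neq\emptyset$. This relation is closed, symmetric and reflexive. Let $c$ equal $|u(x)-u(x')|^q$ on conflicting pairs and zero elsewhere. It is bounded and upper semicontinuous.

Every coupling of $w\otimes\nu$ with itself gives $c$ an integral of at most $\Gamma_w(u)^q$. Indeed, symmetrize the coupling, restrict it to the conflicting pairs, and restore the missing marginal mass on the diagonal. None of these steps changes the integral of $c$.

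Kantorovich duality \citep[Theorem 5.10(i)]{Villani} states that the largest such integral equals the infimum of $\int(\phi_1+\phi_2)\,d(w\otimes\nu)$ over continuous functions with $\phi_1(\zeta)+\phi_2(\zeta')\ge c(\zeta,\zeta')$ on $Z^2$. Let $\Phi$ be the convex set of continuous $\phi$ with $\phi(\zeta)+\phi(\zeta')\ge c(\zeta,\zeta')$. Its members are nonnegative, as one sees by taking $\zeta=\zeta'$. Averaging $\phi_1$ and $\phi_2$ gives
\begin{equation}\label{eq:dual}
\inf_{\phi\in\Phi}\int\phi\,d(w\otimes\nu)\le\tfrac12\Gamma_w(u)^q .
\end{equation}

Put $v_A(\phi)=\psi(A)^{-q}\int\phi(A,\cdot)\,d\nu$. For a probability vector $\lambda$ on $\T$, apply \eqref{eq:gam} and \eqref{eq:dual} with $w(A)\propto\lambda(A)\psi(A)^{-q}$. This yields
\[
\inf_{\phi\in\Phi}\sum_A\lambda(A)v_A(\phi)\le\tfrac12(M+2\eta)^q .
\]
Thus no hyperplane separates the convex set $v(\Phi)\subset\R^{\T}$ from the open orthant $\{v:\max_Av_A<(M+2\eta)^q\}$. Choose $\phi$ with $v(\phi)$ in this orthant, and put $e=\phi^{1/q}$. For conflicting pairs,
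\[
|u(x)-u(x')|\le e(A,x)+e(A',x').
\]

Now define
\[
g(z)=\min\{u(x')+e(A',x'):(A',x')\in Z,\ z\in A'(x')\}.
\]
This function is bounded and lower semicontinuous. If $z\in A(x)$, then $g(z)\le u(x)+e(A,x)$ by definition, and $g(z)\ge u(x)-e(A,x)$ by the preceding inequality. Therefore $L_A(g,u)\le(M+2\eta)\psi(A)$, and so $L_A(g,f)\le(M+3\eta)\psi(A)$ for all $A$. Apply Lemma~\ref{le:plug} and let $\eta\downarrow0$. The statement about $\Pi_n$ follows from $V_n(A)\ge\eps_n$.
\end{proof}

\subsection{Lower bounds under an accuracy constraint}

\begin{theorem}[Constrained lower bounds]\label{th:lower}
Let $\eps>0$ and $0<r\le1$, and suppose that $R_0(\hat f)\le\eps$.
\begin{description}
\item[(i)] In the setting of Theorem~\ref{th:besov}, $R_r(\hat f)\gtrsim r^{1\wedge\gamma}+\min\{1,r^\gamma H(r^\gamma/\eps)\}$.
\item[(ii)] In the setting of Theorem~\ref{th:add}, $R_r(\hat f)\gtrsim\sqrt d\,r^\beta\Lambda(\eps,r)^{(1-\beta)/2}$.
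\end{description}
\end{theorem}

Both parts compare an attacked input with a clean one.

\begin{lemma}\label{le:two}
Let $T$ be a Borel map with $T(x)\in A_r(x)$ that pushes $\nu$ forward to a measure with density $\rho$. Then
\[
\|f\circ T-f\|_q\le R_r(\hat f,f)+\|\rho\|_\infty^{1/q}R_0(\hat f,f).
\]
If $q=2$, then also $\|f\circ T-f\|_1\le R_r(\hat f,f)+\|\rho\|_2R_0(\hat f,f)$.
\end{lemma}

\begin{proof}
Use $|f\circ T-f|\le|\hat f\circ T-f|+|\hat f-f|\circ T$. Change variables in the last term, and apply the inequalities of H\"older and Minkowski.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $N=\lceil1/r\rceil$, so that $r/2\le1/N\le r$. By a bump we mean a fixed smooth function $\varphi$ with values in $[0,1]$ that equals one for $|x|_\infty\le1/4$ and zero for $|x|_\infty\ge1/3$.

\textsc{The term $r^{1\wedge\gamma}$.} Let $h=(t,0,\dots,0)$ with $0\le t\le r$. Comparing $f(x)$ and $f(x+h)$ with $\hat f(x+h)$ gives $\|\Delta_hf\|_q\le2R_r(\hat f,f)$. A small multiple of $x_1$, with $t=r/2$, yields $R_r(\hat f)\gtrsim r$.

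Next divide $\Omega$ into $N^d$ equal cubes. On a fraction $v$ of them put $f(x)=a\varphi(N(x-z))$, where $z$ is the center of the cube, and put $f=0$ elsewhere. Then $f\in\mathcal B(\beta,p)$ provided that $a\le1$ and $av^{1/p}\le cr^\beta$, for a small constant $c$. With $t=1/(4N)$ we have $\|\Delta_hf\|_q\gtrsim av^{1/q}$. Take $v=1$ if $p\ge q$, and $v\asymp r^{\beta p\wedge d}$ otherwise. With $a$ a small multiple of $r^\beta v^{-1/p}$, we obtain $R_r(\hat f)\gtrsim r^\gamma$. This completes the proof when $\beta p>k$.

\textsc{Construction for $\beta p\le k$.} Here $\gamma=\kappa\beta$. Write $x=(x',x'')$ with $x'\in[0,1]^k$, and divide $[0,1]^k$ into $N^k$ equal cubes. Let $\mathcal Z$ be the set of centers of a fraction $v$ of them. For integers $t\ge0$, put
\[
F_t(x)=\sum_{z\in\mathcal Z}\varphi\big(2^tN(x'-z)\big).
\]
Bounding a difference either by the function or by its $\ell$-th derivatives gives
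\begin{equation}\label{eq:diff}
\|\Delta_h^\ell F_t\|_p\lesssim(v2^{-tk})^{1/p}\min\{1,(2^tN|h|_\infty)^\ell\}.
\end{equation}
For an integer $m\ge0$, define
\begin{equation}\label{eq:Gm}
G_m=\sum_{t=0}^m2^{t(k/p-\beta)},\qquad y_m=r^\beta G_m .
\end{equation}
Take $f=aF_m$ if $\beta p<k$, and $f=a(m+1)^{-1}\sum_{t=0}^mF_t$ if $\beta p=k$. By \eqref{eq:diff}, $f\in\mathcal B(\beta,p)$ provided that $a\le1$ and $av^{1/p}\le cy_m$. In the second case this uses $\sum_{t\ge0}2^{-t\beta}\min\{1,(2^ts)^\ell\}\lesssim s^\beta$, which holds because $\ell>\beta$.

We can meet these constraints with $av^{1/q}\gtrsim(1\wedge y_m)^\kappa$. If $p\ge q$, take $v=1$ and $a\asymp1\wedge y_m$. If $p<q$, take $a\asymp1$ and $v\asymp(1\wedge y_m)^p$. The latter is possible since $(1\wedge y_m)^p\ge r^{\beta p}\ge N^{-k}$.

Let $T$ contract $x'$ toward the center of its cube by the factor $2^{-m-1}$, leaving $x''$ fixed. Then $T(x)\in A_r(x)$ and $\|\rho\|_\infty=2^{(m+1)k}$. Over each selected cube, $f\circ T=a$ everywhere, while $f=0$ on at least a third of the volume. Lemma~\ref{le:two} gives a constant $c_1>0$ such that
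\begin{equation}\label{eq:beslow}
R_r(\hat f)+2^{(m+1)k/q}\eps\ge c_1(1\wedge y_m)^\kappa\qquad\text{for all }m\ge0 .
\end{equation}

\textsc{Choice of $m$.} Take the largest $m$ for which $2^{(m+1)k/q}\eps$ is at most half the right side of \eqref{eq:beslow}. If there is none, then $\eps\gtrsim r^\gamma$, and the bound $R_r(\hat f)\gtrsim r^\gamma$ suffices. Otherwise $R_r(\hat f)\gtrsim\min\{1,r^\gamma G_m^\kappa\}$, and we are done if $y_m\ge1$.

If $y_m<1$, maximality gives $2^{mk/q}\gtrsim G_m^\kappa r^\gamma/\eps$. When $\beta p=k$, this implies $G_m=m+1\gtrsim\log(e+r^\gamma/\eps)$. When $\beta p<k$, we have $G_m^\kappa\asymp2^{m\theta k/q}$, and it implies $2^{m(1-\theta)k/q}\gtrsim1+r^\gamma/\eps$. In both cases $G_m^\kappa\gtrsim H(r^\gamma/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
Let $1/2\le\tau\le\sqrt d/2$. Put $t=\tau/\sqrt d\le1/2$ and $N=\lceil\tau/r\rceil\le2\tau/r$. Define
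\[
f(x)=-\frac1{\pi N^\beta}\sum_{j=1}^d\cos(\pi Nx_j),\qquad
T(x)_j=x_j+\frac t{\pi N}\sin(\pi Nx_j).
\]
Then $f\in\mathcal A(\beta,d)$. The map $T$ is a diffeomorphism of $\Omega$ that moves each coordinate by at most $r/\sqrt d$, so $T(x)\in A_r(x)$. Its image density satisfies
\[
\|\rho\|_2^2=\Big(\frac1\pi\int_0^\pi\frac{ds}{1+t\cos s}\Big)^d=(1-t^2)^{-d/2}\le e^{\tau^2}.
\]
In the identity $-\cos(s+t\sin s)=-\cos s\cos(t\sin s)+\sin s\sin(t\sin s)$, the first term has mean zero on $[0,\pi N]$. The second is at least $(t/2)\sin^2s$. Hence $\int(f\circ T-f)\,d\nu\ge td/(4\pi N^\beta)$, and Lemma~\ref{le:two} gives
\begin{equation}\label{eq:addlow}
R_r(\hat f,f)+e^{\tau^2/2}R_0(\hat f,f)\ge\frac1{8\pi}\sqrt d\,r^\beta\tau^{1-\beta}.
\end{equation}

Taking $\tau=1/2$ and using $R_0\le R_r$ shows that $R_r(\hat f)\gtrsim\sqrt d\,r^\beta$. This suffices when $y=\sqrt d\,r^\beta/\eps$ is below any fixed constant. Otherwise take $\tau=\Lambda(\eps,r)^{1/2}/2$. Then
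\[
e^{\tau^2/2}\eps\le\sqrt d\,r^\beta(e+y)^{1/8}/y .
\]
Once $y$ exceeds an absolute constant, this is at most half the right side of \eqref{eq:addlow}, and the claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

Minimax rates computed one attack at a time can overstate what a single estimator can achieve. Over a Besov class, attacks of every dimension have the same minimax rate, yet the price of not knowing their radius ranges from a constant to a power of $n$. Theorem~\ref{th:general} identifies the obstruction for any class. Theorem~\ref{th:trim} shows that, for norm attacks in fixed dimension, every attainable compromise can be reached up to a constant by post-processing a standard estimator.

Some questions remain. Theorems~\ref{th:besov} and~\ref{th:add} treat the class as known. This strengthens their lower bounds, but we have not determined the joint price of unknown smoothness and unknown radius. Theorem~\ref{th:besov} omits the boundary case $\gamma=1$, where additional logarithms can enter the first-order modulus of smoothness. Finally, our constant in Theorem~\ref{th:trim} grows exponentially with $d$. It would be useful to have an efficient procedure that approaches the dimension-free guarantee of Theorem~\ref{th:general}.

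\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Proof of Theorem~\ref{th:besov}}

\subsection{Notation}

Let $P_jf$ be the $L_2$ projection of $f$, on each cube of $\D_j$, onto the polynomials of degree less than $\ell$ in each variable. We use three standard facts \citep{DP,JS}. For $f\in\mathcal B(\beta,p)$,
\begin{equation}\label{eq:facts}
\|f-P_jf\|_p\lesssim2^{-j\beta},\qquad
\omega_\ell(f,t)_q\lesssim t^\gamma,\qquad
\omega_1(f,t)_q\lesssim t^{1\wedge\gamma}.
\end{equation}
The first is the Whitney estimate $\|f-P_jf\|_p\lesssim\omega_\ell(f,2^{-j})_p$. The second follows from H\"older's inequality and $|f|\le1$ when $\gamma=\kappa\beta$, and from the embedding $B^\beta_{p,\infty}\subset B^{\beta-d/p+d/q}_{q,\infty}$ otherwise. The third follows from the second, the assumption $\gamma\ne1$, and Marchaud's inequality
\[
\omega_1(f,t)_q\lesssim t\Big\{\|f\|_q+\int_t^1\omega_\ell(f,y)_q\,y^{-2}\,dy\Big\},\qquad 0<t\le1 .
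\]

Write $U_r\phi(x)=\sup_{z\in A_r(x)}|\phi(z)|$. If $\phi$ is constant on the cubes of $\D_l$, then
\begin{equation}\label{eq:cover}
\|U_r\phi\|_t\lesssim(1+r2^l)^{k/t}\|\phi\|_t,\qquad1\le t<\infty .
\end{equation}
To prove this, cover $rK$ by $O((1+r2^l)^k)$ cubes of side $2^{-l}$ with centers $z_i$. Extend $\phi$ by zero, and let $\phi^*(x)$ be the supremum of $|\phi|$ within $\ell_\infty$-distance $2^{-l}$ of $x$. Then $U_r\phi(x)^t\le\sum_i\phi^*(x+z_i)^t$ and $\int_{\R^d}(\phi^*)^t\le3^d\|\phi\|_t^t$.

\subsection{Technical lemma}

\begin{lemma}\label{le:besup}
Let $0<r_*\le1$ and $\eps\ge4\eps_n$. There is an estimator with $|\hat f|\le1$ and $R_0(\hat f)\le\eps$ such that
\[
R_r(\hat f)\lesssim\eps+r^{1\wedge\gamma}+r^\gamma H(r_*^\gamma/\eps)\qquad\text{for all }0\le r\le r_* .
\]
\end{lemma}

\begin{proof}
If $p=\infty$, replace it by a finite $p\ge q$ with $\beta p>k$. If $p<q$ and $\beta p>d$, use \eqref{eq:facts} to replace $(\beta,p)$ by $(\gamma,q)$, noting that $\gamma q>d\ge k$. Neither change affects $\gamma$ or $H$. We may thus assume $p<\infty$ and $\gamma=\kappa\beta$. Rounding up, we may also assume $r_*=2^{-i}$ for an integer $i\ge0$. Put $s=p\wedge q$, so that $\kappa=s/q$.

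Fix $f$ in the class. Let $u_0=P_0f$ and $u_l=P_lf-P_{l-1}f$, and put $M_l(x)=\sup_{Q_l(x)}|u_l|$. By \eqref{eq:facts} and the equivalence of norms on polynomials, $\|M_l\|_p\lesssim2^{-l\beta}$. For an integer $m\ge0$ to be chosen, define
\[
\lambda_l=\begin{cases}\infty,&l\le i+m,\\2^{mk/p-l\beta},&l>i+m,\end{cases}
\qquad g_0=\sum_{l\ge0}[u_l]_{\lambda_l},\qquad g=[g_0]_1 .
\]
The series converges uniformly.

\textsc{Standard loss.} For $l>i+m$ we have $(M_l-\lambda_l)_+^s\le M_l^p\lambda_l^{s-p}$. Consequently,
\[
\sum_l\|(M_l-\lambda_l)_+\|_s\lesssim\delta_m,\qquad\text{where }\ \delta_m=r_*^\beta2^{-m\sigma}\ \text{ and }\ \sigma=\beta+\frac ks-\frac kp>0 .
\]
Since $f=\sum_lu_l$ in $L_s$ and $|g-f|\le2$, it follows that $\|g-f\|_q\le C_1\delta_m^\kappa$. Choose the smallest $m\ge0$ with $C_1\delta_m^\kappa\le\eps/4$. Then $2^{m\sigma\kappa}\lesssim1+r_*^\gamma/\eps$. With $G_m$ as in \eqref{eq:Gm}, this gives
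\begin{equation}\label{eq:GH}
G_m^\kappa\lesssim H(r_*^\gamma/\eps)
\end{equation}
in all three regimes. For $\beta p<k$, we use here that $(k/p-\beta)/\sigma=\theta/(1-\theta)$.

\textsc{Adversarial loss.} Let $0<r\le r_*$ and $j=j(r)\ge i$. Then
\[
|g_0-P_jf|\le\sum_{l\le j}(M_l-\lambda_l)_++\sum_{j<l\le j+m}M_l+\sum_{l>j+m}\lambda_l .
\]
Apply \eqref{eq:cover} with $t=s$ to the first sum and with $t=p$ to the second. The third sum is geometric. We obtain
\[
\|U_r(g_0-P_jf)\|_s\lesssim\delta_m+r^\beta G_m .
\]
The function $U_r(g-[P_jf]_1)$ is bounded both by $U_r(g_0-P_jf)$ and by $2$. Therefore
\begin{equation}\label{eq:rem}
\|U_r(g-[P_jf]_1)\|_q\lesssim(\delta_m+r^\beta G_m)^\kappa\lesssim\eps+r^\gamma G_m^\kappa .
\end{equation}
Since $P_j$ reproduces constants, for $z\in A_r(x)$ we have
\[
|P_jf(z)-f(x)|\lesssim2^{jd}\int_{Q_j(z)}|f(y)-f(x)|\,dy\lesssim r^{-d}\int_{|h|_\infty\le Cr}|\Delta_hf(x)|\,dh .
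\]
By Minkowski's inequality and \eqref{eq:facts},
\[
L_r([P_jf]_1,f)\le L_r(P_jf,f)\lesssim r^{1\wedge\gamma}.
\]
Together with \eqref{eq:GH} and \eqref{eq:rem}, this gives the required bound on $L_r(g,f)$. Lemma~\ref{le:plug} finishes the proof, because $\eps/4+3\eps_n\le\eps$.
\end{proof}

\subsection{Completing the proof}

The formulas for $V_n$ and $\Psi_n$ are immediate at $r=0$. For $r>0$, their lower bounds follow from Theorem~\ref{th:lower}(i) and $R_r(\hat f)\ge\eps_n$. For the upper bound on $\Psi_n$, apply Lemma~\ref{le:besup} with $r_*=r$ and accuracy
\[
\eps'=\min\{\eps,\max(4\eps_n,r^\gamma)\}.
\]
Either $\eps'=\eps$ or $r^\gamma/\eps'\le1$, so $H(r^\gamma/\eps')\lesssim H(r^\gamma/\eps)$. Also $\eps'\lesssim\eps_n+r^{1\wedge\gamma}$. This proves the bound on $\Psi_n$, and taking $\eps$ large gives the bound on $V_n$.

If $\beta p>k$, Lemma~\ref{le:besup} with $r_*=1$ and $\eps=4\eps_n$ gives $\Pi_n\asymp1$. Suppose now that $\beta p\le k$. Since $\eps_n\le1$, we have $1\le\pi_n\lesssim1/\eps_n$. Define $\eps$ and $r_*$ by
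\[
\eps=4\pi_n\eps_n,\qquad r_*^{1\wedge\gamma}=1/\pi_n .
\]
Then $r_*^\gamma=\pi_n^{-\bar\gamma}$, and
\begin{equation}\label{eq:break}
r_*^\gamma H(r_*^\gamma/\eps)\asymp1 .
\end{equation}
For $\beta p<k$, this holds because $r_*^\gamma=(\eps/4)^\theta$. For $\beta p=k$, it holds because $\log(e+r_*^\gamma/\eps)\asymp\log(e/\eps_n)$.

For $r\le r_*$, the estimator of Lemma~\ref{le:besup} now satisfies
\[
R_r(\hat f)\lesssim\eps+r^{1\wedge\gamma}+(r/r_*)^{\gamma}\lesssim\pi_n(\eps_n+r^{1\wedge\gamma}).
\]
For $r>r_*$, it satisfies $R_r(\hat f)\le2\le2\pi_nr^{1\wedge\gamma}$. Hence $\Pi_n\lesssim\pi_n$.

Conversely, let $\hat f$ be any estimator. If $R_0(\hat f)>\eps$, its risk ratio at $r=0$ exceeds $\pi_n$. Otherwise Theorem~\ref{th:lower}(i) and \eqref{eq:break} give $R_{r_*}(\hat f)\gtrsim1$, whereas $V_n(r_*)\lesssim1/\pi_n$. Thus $\Pi_n\gtrsim\pi_n$. \qed

\section{Proof of Theorem~\ref{th:add}}

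\subsection{Technical lemma}

\begin{lemma}\label{le:addup}
For each $\eps\ge4\eps_n$, there is an estimator with $R_0(\hat f)\le\eps$ and
\[
R_r(\hat f)\lesssim\eps+\sqrt d\,r^\beta\Lambda(\eps,r)^{(1-\beta)/2}\qquad\text{for all }r\in[0,1].
\]
\end{lemma}

\begin{proof}
Fix $f=\sum_jf_j$. Let $f_{j,l}$ be the piecewise linear interpolant of $f_j$ on the grid of mesh $2^{-l}$, minus its mean, and set $f_{j,-1}=0$. Then $\|f_{j,l}-f_j\|_\infty\le2\cdot2^{-l\beta}$. The difference $f_{j,l}-f_{j,l-1}$ has mean zero, is bounded by $6\cdot2^{-l\beta}$, and has Lipschitz constant at most $2\cdot2^{l(1-\beta)}$. Put
\[
u_l(x)=\sum_{j=1}^d(f_{j,l}-f_{j,l-1})(x_j),\qquad\sigma_l=6\sqrt d\,2^{-l\beta},
\]
so that $f=\sum_{l\ge0}u_l$. For $t\ge0$ and $z\in A_r(x)$,
\begin{equation}\label{eq:three}
|u_l|\le\sqrt d\,\sigma_l,\qquad
\nu(|u_l|>t\sigma_l)\le2e^{-t^2/2},\qquad
|u_l(z)-u_l(x)|\le\sigma_l2^lr .
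\end{equation}
The second bound is Hoeffding's inequality, and the third uses $|z-x|_1\le\sqrt d\,r$.

Let $\eta=c\eps$, where $c>0$ depends only on $\beta$. Define
\[
t_l^2=\min\{d,\ 8(\log(\sigma_l/\eta))_+\},\qquad g=\sum_l[u_l]_{t_l\sigma_l}.
\]
Only finitely many terms are nonzero. Integrating the tail bound gives $\|u_l-[u_l]_{t\sigma_l}\|_2\le2\sigma_le^{-t^2/4}$, and the left side vanishes for $t^2=d$. Hence
\[
\|g-f\|_2\le2\sum_l\min\{\sigma_l,\eta^2/\sigma_l\}\lesssim\eta .
\]
Choose $c$ so that $\|g-f\|_2\le\eps/4$.

Let $r>0$ and write $\Lambda=\Lambda(\eps,r)\ge1$. If $2^lr\ge1$, then $\sigma_l\le6\sqrt d\,r^\beta$, so $t_l\lesssim\Lambda^{1/2}$. If $2^lr<1$, then $2^lr\le\Lambda^{1/2}$. By \eqref{eq:three}, for $z\in A_r(x)$,
\begin{align*}
|g(z)-g(x)|&\le\sum_l\sigma_l\min\{2^lr,2t_l\}\\
&\lesssim\sqrt d\sum_l2^{-l\beta}\min\{2^lr,\Lambda^{1/2}\}
\lesssim\sqrt d\,r^\beta\Lambda^{(1-\beta)/2}.
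\end{align*}
The last step sums two geometric series and uses $0<\beta<1$. Add $\|g-f\|_2$ and apply Lemma~\ref{le:plug}.
\end{proof}

\subsection{Completing the proof}

The formulas for $V_n$ and $\Psi_n$ follow from Theorem~\ref{th:lower}(ii), the bound $R_r(\hat f)\ge\eps_n$, and Lemma~\ref{le:addup} with accuracy $\min\{\eps,\max(4\eps_n,\sqrt d\,r^\beta)\}$.

Write $\Lambda_n=\Lambda(\eps_n,1)$. Lemma~\ref{le:addup} with $\eps=4\eps_n$ gives $\Pi_n\lesssim\Lambda_n^{(1-\beta)/2}$. For the converse, put $y_n=\sqrt d/\eps_n$. The zero estimator shows that $y_n\ge1$. Take $\eps=\Lambda_n\eps_n$ and $r^\beta=y_n^{-1/2}$. Then
\[
V_n(r)\lesssim\sqrt d\,r^\beta,\qquad
\Lambda(\eps,r)=d\wedge\log(e+y_n^{1/2}/\Lambda_n)\gtrsim\Lambda_n .
\]
An estimator with $R_0(\hat f)>\eps$ has risk ratio at least $\Lambda_n$ at radius zero. By Theorem~\ref{th:lower}(ii), any other estimator has ratio $\gtrsim\Lambda_n^{(1-\beta)/2}$ at radius $r$.

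It remains to check that $\log(e+y_n)\asymp\log n$ when $d\le\sqrt n$. A two-point test along a linear function of $x_1$ gives $\eps_n\gtrsim n^{-1/2}$, so $y_n\lesssim n$. In the other direction, divide $[0,1]$ into $N$ equal bins. On a bin $I$, estimate $f_j$ by $(N/n)\sum_iY_i1\{X_{ij}\in I\}$. Since $\E(Y_i\mid X_{ij})=f_j(X_{ij})$ and $\E Y_i^2\le d+1$, the mean integrated squared error is at most $N^{-2\beta}+N(d+1)/n$. Centering the estimated components does not increase their errors, and makes these errors orthogonal. Taking $N=\lceil n^{1/4}\rceil$ gives $y_n^{-2}\lesssim n^{-\beta/2}+n^{-1/4}$, as required. \qed

\section{Proof of Theorem~\ref{th:trim}}

\subsection{Technical lemma}

\begin{lemma}\label{le:trim}
For every dyadic step function $u$, every $w$ and every Borel function $g$,
\[
\int L_r(T_wu,u)^q\,dw(r)\lesssim\int L_r(g,u)^q\,dw(r),
\]
with a constant depending only on $d,q,b$.
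\end{lemma}

\begin{proof}
Write $h=T_wu$, and let $B^q<\infty$ be the integral on the right. For nonnegative numbers $a_Q$ indexed by all dyadic cubes, define
\[
\mathcal N(a_Q)=\Big(\sum_{j:\,w_j>0}w_j\sum_{Q\in\D_j}\nu(Q)a_Q^q\Big)^{1/q}.
\]
If $x\in Q\in\D_{j(r)}$, then $Q\subseteq A_r(x)$, and so $\sup_{z\in A_r(x)}|g(z)-u(x)|\ge\frac12\osc_Qg$. Therefore
\begin{equation}\label{eq:comp}
\mathcal N(\osc_Qg)\le2B,\qquad\|g-u\|_q\le B .
\end{equation}

\textsc{The deactivated sets.} For $Q\in\D_j$ with $j\le J$ and $w_j>0$, let $t_Q^q$ be the average of $\{u(x)-u(y)\}^q$ over $(x,y)\in E_Q^+\times E_Q^-$. For all other cubes put $t_Q=0$. For such pairs $(x,y)$,
\[
0\le u(x)-u(y)\le|u-g|(x)+|u-g|(y)+\osc_Qg .
\]
A point is deactivated at most once, so the sets $E_Q^\pm$ are disjoint, even across levels. Moreover $w_j\nu(Q)=8\nu(E_Q^\pm)$. By Minkowski's inequality and \eqref{eq:comp},
\begin{equation}\label{eq:t}
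\mathcal N(t_Q)\le2\cdot8^{1/q}\|g-u\|_q+2B\le18B .
\end{equation}

\textsc{Oscillation of the output.} On a cube $Q$ of level at most $J$, the function $h$ is obtained by applying one fixed $1$-Lipschitz map to values in $I_Q$. This map is the composition of the coarser projections. So $\osc_Qh$ is at most the length of $I_Q$, which is at most $t_Q$ when $w_j>0$. On cubes of level greater than $J$, $h$ is constant. Thus
\begin{equation}\label{eq:osc}
\mathcal N(\osc_Qh)\le18B .
\end{equation}

\textsc{Accuracy of the output.} Let
\[
D(x)=\max_{0\le j\le J}\dist\big(u(x),I_{Q_j(x)}\big).
\]
Each $I_{Q_j(x)}$ meets the interval $[u(x)-D(x),u(x)+D(x)]$, so each projection maps this interval into itself. Hence $|h-u|\le D$. If $x$ is never deactivated, then $D(x)=0$.

Suppose that $x\in E_Q=E_Q^+\cup E_Q^-$, and put $\delta(x)=\max_{v\in I_Q}|u(x)-v|$. Set $\delta=0$ at points that are never deactivated. The interval $I_Q$ lies between the values of $u$ on $E_Q^-$ and those on $E_Q^+$. It follows that $\int_{E_Q}\delta^q\,d\nu\le\nu(E_Q)t_Q^q$, and \eqref{eq:t} gives $\|\delta\|_q\le18B$.

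Such a point $x$ remained active at every finer level. So only $Q$ and its ancestors contribute to $D(x)$, and these cubes contain all of $S_Q$. For every $y\in S_Q$, we therefore have
\[
D(x)\le|u(x)-u(y)|+D(y)\le\delta(x)+D(y).
\]
Averaging over $y$ yields
\[
D(x)\le\delta(x)+\Big(\frac1{\nu(S_Q)}\int_QD^q\,d\nu\Big)^{1/q},\qquad x\in E_Q .
\]
For $Q\in\D_j$ we have $\nu(E_Q)/\nu(S_Q)\le w_j/3$. Taking $L_q$ norms and using $\sum_jw_j\le1$ gives
\[
\|D\|_q\le18B+3^{-1/q}\|D\|_q .
\]
As $D$ is bounded, we conclude that
\begin{equation}\label{eq:acc}
\|h-u\|_q\le\|D\|_q\lesssim B .
\end{equation}

\textsc{Attacks across cube boundaries.} Put $a_Q=\sup_Q|h-g|$. Then
\[
a_Q\le\osc_Qh+\osc_Qg+\Big(\frac1{\nu(Q)}\int_Q|h-g|^q\,d\nu\Big)^{1/q}.
\]
By \eqref{eq:comp}, \eqref{eq:osc} and \eqref{eq:acc}, $\mathcal N(a_Q)\le20B+\|h-g\|_q\lesssim B$. For $r>0$, the attack moves a point by at most $2b$ side lengths of the cubes in $\D_{j(r)}$. Hence
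\[
L_r(h,u)\le L_r(g,u)+C(d,b)\Big(\sum_{Q\in\D_{j(r)}}\nu(Q)a_Q^q\Big)^{1/q}.
\]
Take the $L_q(w)$ norm in $r$, using \eqref{eq:acc} at $r=0$.
\end{proof}

\subsection{Completing the proof}

Part (i) follows from Lemma~\ref{le:trim} with $u=\tilde f$ and two applications of \eqref{eq:basic}.

For (ii), fix a realization $u$ of the pilot and put $\Delta=\|u-f\|_q$. Let $\lambda$ be a finitely supported probability distribution on $[0,1]$, and let $w\propto\psi^{-q}\lambda$. The hypothesis gives
\[
\inf_g\int L_r(g,f)^q\,dw\le\int R_r(\check f,f)^q\,dw\le\int\psi^q\,dw .
\]
By \eqref{eq:basic}, Lemma~\ref{le:trim} and $\psi\ge\psi(0)$, it follows that
\begin{equation}\label{eq:lam}
\int\Big\{\frac{L_r(T_wu,u)}{\psi(r)}\Big\}^qd\lambda(r)\lesssim\Big\{1+\frac\Delta{\psi(0)}\Big\}^q .
\end{equation}

The closed convex hull $\mathcal C$ of the functions $T_wu$ is a compact subset of a finite-dimensional space. The function
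\[
F(g,\lambda)=\int\{L_r(g,u)/\psi(r)\}^q\,d\lambda(r)
\]
is continuous and convex in $g\in\mathcal C$, and affine in $\lambda$. Under these conditions the minimax theorem of \citet{Fan} gives $\min_{g}\sup_\lambda F=\sup_\lambda\min_{g}F$. By \eqref{eq:lam}, the minimizer of \eqref{eq:hull} therefore satisfies
\[
L_r(\hat f_\psi,u)\lesssim\psi(r)\{1+\Delta/\psi(0)\}\qquad\text{for all }r .
\]
Replacing $u$ by $f$ on the left adds at most $\Delta\le\psi(r)\Delta/\psi(0)$. Taking the $L_q$ norm over the data proves (ii). \qed

\end{document}
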